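# Optimal Error Bounds for Spatio-Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-Spectral Graph Neural Networks (S²GNNs) combine $p$ hops of message passing with a filter on the $k$ Laplacian eigenvectors below a cutoff $\lambda_c$. Their known error bound is $O(K_rp^{-r})$, where $K_r$ bounds the $r$-th derivative of the target filter on $[\lambda_c,2]$. We replace this bound by the *exact optimal error*, for each filter and each $p$. It equals the error of best degree-$p$ polynomial approximation on the shorter interval $[\lambda_c,\,1+\sqrt{1-\lambda_c}]$. S²GNNs with $O(k)$ eigenvectors come arbitrarily close to this value. No Lipschitz network with $p$ hops does better, even if the size of its global channel is an arbitrary function of $k$. Dropping the Lipschitz condition gains at most a factor $\sqrt2$. Any global channel of sublinear size can shorten the interval at most to $[\lambda_c,2-\lambda_c]$. Finally, for filters with a scale-invariant singularity at zero, the optimal error on graphs with $m$ edges is $\Theta(\min\{1,m/(kp)\}^r)$, where the known bound gives $O((m^2/(k^2p))^r)$.

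## 1 Introduction

Message passing computes the output at a node from a bounded neighborhood, which makes long-range filters hard to approximate. The S²GNNs of Geisler et al. (2024) add a spectral filter on a few low-frequency eigenvectors. Their main approximation result (Theorem 4) shows that the target filter then needs to be smooth only above the cutoff. It leaves three questions open. Is smoothness needed on all of $[\lambda_c,2]$? Is the dependence on the cutoff right? Could nonlinearities, which move information between frequency bands, or a different global channel do better?

**We determine the optimal error** (§3.2). Frequencies above $\lambda_*=1+\sqrt{1-\lambda_c}$ can be handled exactly with a constant factor more eigenvectors. On the remaining interval $[\lambda_c,\lambda_*]$, polynomial filters are optimal. Our lower bounds allow nonlinear networks of any depth and width, with weights tailored to the graph.

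**Larger global channels help little** (§3.3). A channel of size $o(n)$ on an $n$-node graph moves the right endpoint from $\lambda_*$ to $2-\lambda_c$ and no further.

**Hops and eigenvectors trade at the rate $m/(kp)$** (§3.4). When both budgets are equal, $\sqrt m$ of each is necessary and sufficient for a small fixed error. The earlier bound requires $m^{2/3}$.

| | Geisler et al. (2024) | This paper |
|---|---|---|
| Regularity is needed on | $[\lambda_c,2]$ | $[\lambda_c,\lambda_*+\delta]$, any $\delta>0$ |
| $C$-integral-Lipschitz filters | $O(C/(p\lambda_c))$ | $O(C/(p\sqrt{\lambda_c}))$ |
| $k$ eigenvectors, $m$ edges (§3.4) | $O((m^2/(k^2p))^r)$ | $\Theta(\min\{1,m/(kp)\}^r)$ |
| Lower bounds apply to | polynomial filters | nonlinear networks with a global channel |

## 2 Background

Graphs are finite and undirected, with nonnegative weights and no isolated nodes. We write $M=D^{-1/2}AD^{-1/2}$ for the normalized adjacency matrix and $L=I-M$ for the Laplacian. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$, with orthonormal eigenvectors $v_i$. We fix $\lambda_c\in(0,1)$ and let $k(G)$ count the eigenvalues in $[0,\lambda_c]$.

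**Spectral filters.** A *filter* is a bounded function $g:[0,2]\to\mathbb R$. The error of a map $F:\mathbb R^n\to\mathbb R^n$ and the best polynomial error on an interval $\mathcal I$ are

$$
\operatorname{err}_G(F)=\sup_{x\ne0}\frac{\|F(x)-g(L)x\|}{\|x\|},\qquad E_p(g;\mathcal I)=\min_{\deg P\le p}\ \sup_{\mathcal I}|g-P|.
$$

For linear filters, this is the Frobenius-induced error of Geisler et al. for any number of feature channels. Lower bounds for one channel apply to several, by restricting to the first input and output channel.

**S²GNN filters.** As in Geisler et al., the spectral part can represent any function on its frequency window $\mathcal W$. Given a polynomial $P$ of degree at most $p$, the *S²GNN filter of order $p$* is

$$
F=P(L)+\sum_{\lambda_i\in\mathcal W}(g-P)(\lambda_i)\,v_iv_i^\top,\qquad\text{so that}\qquad \operatorname{err}_G(F)\le\sup_{[0,2]\setminus\mathcal W}|g-P|. \tag{1}
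$$

It uses whole eigenspaces and is therefore permutation equivariant. Taking $\mathcal W=[0,\lambda_c]$ and applying Jackson's theorem gives their bound $O(K_rp^{-r})$, with $K_r=\sup_{[\lambda_c,2]}|g^{(r)}|$.

## 3 Results

All proofs are in Appendix A.

### 3.1 Networks with Few Hops and a Narrow Global Channel

We compare S²GNNs with every network that has the same two resources.

**Definition 1.** A *$(p,q)$-network* on $G$ is a map $F(x)=f(x,\Phi(x))$ with continuous $\Phi:\mathbb R^n\to\mathbb R^q$ and $f:\mathbb R^n\times\mathbb R^q\to\mathbb R^n$, such that $f_v(x,z)$ depends on $x$ only through the entries within $p$ hops of node $v$. It is *$\Gamma$-Lipschitz* if $\Phi$ and $f$ are, in Euclidean norms.

Both maps may depend arbitrarily on $G$, so positional encodings are free and equivariance is not required.

**Deep nonlinear S²GNNs are covered.** Let $\Phi$ list the Fourier coefficients computed in all spectral layers. Once they are given, the remaining computation is local. Thus $p$ is the total order of the spatial layers, and $q$ is the number of eigenvectors times the total width of the spectral layers. With Lipschitz activations and feature maps, polynomial spatial filters and bounded spectral filters, $\Gamma$ does not depend on the graph. Virtual nodes are $(p,q)$-networks for the same reason.

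An architecture $G\mapsto F_G$ is *admissible* if, for some function $\psi$, each $F_G$ is a $\Gamma$-Lipschitz $(p,q)$-network with $q,\Gamma\le\psi(k(G))$. We define

$$
\operatorname{OPT}_p(g)=\inf_{\text{admissible}}\ \sup_G\ \operatorname{err}_G(F_G).
$$

### 3.2 Approximation Theory: The Exact Error for Every Filter

Let $\mathcal I_*=[\lambda_c,\lambda_*]$ with $\lambda_*=1+\sqrt{1-\lambda_c}$. For $\alpha\in(0,1]$, let $\lambda_\alpha=1+\sqrt{1-(1-\alpha)\lambda_c}$. This equals $2$ at $\alpha=1$ and decreases to $\lambda_*$ as $\alpha\to0$.

**Theorem 1.** *Let $p\ge0$, and let $g$ be a filter that is continuous on $[\lambda_c,\lambda_*+\delta]$ for some $\delta>0$. Then*

$$
\operatorname{OPT}_p(g)=E_p\big(g;[\lambda_c,\ 1+\sqrt{1-\lambda_c}\,]\big).
$$

*More precisely:*

*(a) For each $\alpha\in(0,1]$, a single S²GNN filter of order $p$ has error at most $E_p(g;[\lambda_c,\lambda_\alpha])$ on every graph $G$, and uses at most $(1+1/\alpha)\,k(G)$ eigenvectors.*

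*(b) For each $\varepsilon>0$ there is a $k_0$ with the following property. For all $q$ and $\Gamma$, there is a connected simple graph with $k(G)\le k_0$ on which every $\Gamma$-Lipschitz $(p,q)$-network has error at least $E_p(g;\mathcal I_*)-\varepsilon$.*

*(c) Without the Lipschitz condition, (b) holds with $E_p(g;\mathcal I_*)/\sqrt2-\varepsilon$. The factor $\sqrt2$ can be dropped if $g$ is even or odd about the midpoint of $\mathcal I_*$.*

**High frequencies come at a constant factor.** Part (a) uses the window $[0,\lambda_c]\cup(\lambda_\alpha,2]$. The case $\alpha=1$ is the filter of Geisler et al. For $\alpha=1/2$, at most $3k(G)$ eigenvectors remove all requirements on $g$ above $2-\lambda_c/4$.

For example, the parity filter $\mathbb 1_{\{2\}}$ violates the earlier hypothesis for every cutoff. Every low-pass filter of the form (1) has worst-case error at least $1/2$ for it on even cycles. Part (a) represents it exactly.

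Classical approximation theory turns Theorem 1 into explicit rates.

**Corollary 1.** *Let $r\ge1$.*

*(a) If $g\in C^r[\lambda_c,\lambda_\alpha]$ and $p>r$, the filter of Theorem 1(a) has error at most*

$$
C_r\,p^{-r}\max_{\lambda\in[\lambda_c,\lambda_\alpha]}\big((\lambda-\lambda_c)(\lambda_\alpha-\lambda)\big)^{r/2}\,|g^{(r)}(\lambda)|.
$$

*(b) Over all filters in $C^r[\lambda_c,2]$ with $K_r\le K$, as $p\to\infty$,*

$$
\sup_g\operatorname{OPT}_p(g)=(1+o(1))\,\mathcal K_r\,K\left(\frac{\lambda_*-\lambda_c}{2p}\right)^{r},
$$

*where $\mathcal K_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ is Favard's constant.*

Part (b) shows that the exponent $r$ cannot be improved, and it identifies the optimal constant. Part (a) improves the dependence on the cutoff. For the integral-Lipschitz filters of Gama et al. (2020), which satisfy $|\lambda g'(\lambda)|\le C$, it gives $O(C/(p\sqrt{\lambda_c}))$ already with $\alpha=1$.

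**Deep targets.** Consider $\ell$ layers $H\mapsto\operatorname{ReLU}(g^{(l)}(L)HW^{(l)})$ with $|g^{(l)}|\le B$ and $\|W^{(l)}\|_2\le\omega$. Replace each filter by one of error at most $\epsilon$. The error after $l$ layers satisfies $e_l\le\omega(B+\epsilon)e_{l-1}+\omega\epsilon(\omega B)^{l-1}$, so $e_\ell\le\omega^\ell((B+\epsilon)^\ell-B^\ell)$. Our upper bounds therefore extend to the idealized deep GNNs of Geisler et al.

### 3.3 Sublinear Global Channels Cannot Pass $2-\lambda_c$

We next let the global channel grow with the graph. Here the lower bound is exact without any Lipschitz condition.

**Theorem 2.** *Let $p\ge0$, and let $g$ be a filter that is continuous on $[\lambda_c,2-\lambda_c]$.*

*(a) For each $\delta\in(0,\lambda_c]$, a single S²GNN filter of order $p$ has error at most $E_p(g;[\lambda_c,2-\lambda_c+\delta])$ on every graph. It uses $o(n)$ eigenvectors along every graph sequence with $k(G)=o(n)$.*

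*(b) For each $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, there is a weighted $n$-node graph with $k(G)=1$ on which every $(p,q)$-network with $q\le cn$ has error at least $E_p(g;[\lambda_c,2-\lambda_c])-\varepsilon$.*

### 3.4 Trading Hops for Eigenvectors

In practice one prescribes the number $k$ of eigenvectors, and the cutoff shrinks as the graph grows. Let $\mathcal M_r$ consist of the filters with $|g|\le1$ that are $C^r$ on $(0,2]$ and satisfy $|\lambda^rg^{(r)}(\lambda)|\le1$. These filters may be discontinuous at zero. The class $\mathcal M_1$ consists of the normalized integral-Lipschitz filters.

**Theorem 3.** *For each $r\ge1$ there are $c_r,C_r>0$ such that the following holds for all $p\ge1$ and $1\le k\le m$.*

*(a) For each $g\in\mathcal M_r$, a single low-pass S²GNN filter of order $p$ uses at most $k$ eigenvectors and has error at most $C_r\min\{1,m/(kp)\}^r$ on every connected simple graph with $m$ edges.*

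*(b) If $k\le m/1024$ and $p\le m/28$, there is a $g\in\mathcal M_r$ for which every $(p,k)$-network on the $m$-cycle has error at least $c_r\min\{1,m/(kp)\}^r$.*

On the cycle, $k$ eigenvectors correspond to a cutoff of order $k^2/m^2$. The worst case of $K_r$ over $\mathcal M_r$ is of order $\lambda_c^{-r}$, so the earlier bound is of order $(m^2/(k^2p))^r$. Theorem 3 improves it by the factor $(m/k)^r$ with the same architecture.

## 4 Related Work

**Combining spatial and spectral filters.** Our starting point is Theorem 4 of Geisler et al. (2024). Lingam et al. (2021) already use eigenvectors from both ends of the spectrum. Martirosyan et al. (2025) and Guerranti et al. (2025) combine polynomials with piecewise constant and wavelet filters, respectively. Ravi (2026) analyzes the inverse Laplacian with deflated low modes, where the classical Chebyshev rate is exponential, and bounds the number of hops of purely local models from below. We know of no earlier matching lower bound for nonlinear networks with a global channel.

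**Spectral graph theory.** Buhai et al. (2025) discovered that the number of large positive eigenvalues of $M$ controls the number of very negative ones. Lemma 1 is the sharpened form due to Ding et al. (2026). The comparison with a cycle in Theorem 3(a) adapts the edge-doubling argument for metric graphs (Kurasov & Naboko, 2014; see also Friedlander, 2005). Our upper bounds combine these facts with classical polynomial approximation. The main new work lies in the lower bounds.

**Lower-bound techniques.** Montanaro & Shao (2023) turn dual polynomials into tridiagonal matrices to prove query lower bounds, and we use this idea in Theorem 1(c). Najafgholizadeh & Afsharchi (2026) use Gaussian inputs to reduce node-wise nonlinear readouts to polynomial filters on lattices. Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989). The staggered grids in Theorem 2(b) come from the superposition theorems of Kolmogorov (1957) and Ostrand (1965).

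## 5 Discussion

For worst-case filter approximation, a linear S²GNN with a window at each end of the spectrum is an optimal use of hops and global communication. Nonlinearities, positional encodings and other global channels cannot lower its error within the admissible class. Any advantage they have must come from particular graphs, particular input distributions or nonlinear targets. Appendix B lists the remaining limitations.

# Appendix

## A Proofs

### A.1 Preliminaries

Write $\tau=1-\lambda_c$ and $E_p(h)=E_p(h;[-1,1])$. We use three classical results.

- **(F1)** For continuous $h$ on $[-1,1]$, there is a finitely supported signed measure $\mu$ of total variation $1$ that annihilates all polynomials of degree at most $p$ and satisfies $\int h\,d\mu=E_p(h)$ (DeVore & Lorentz, 1993, Ch. 3).
- **(F2)** For $g\in C^r[a,b]$ and $p>r$, we have $E_p(g;[a,b])\le C_rp^{-r}\max_\lambda((\lambda-a)(b-\lambda))^{r/2}|g^{(r)}(\lambda)|$ (Ditzian & Totik, 1987, Chs. 2 and 7).
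- **(F3)** As $p\to\infty$, $\ p^r\sup\{E_p(h):h\in C^r[-1,1],\ |h^{(r)}|\le1\}\to\mathcal K_r$ (Bernstein, 1947).

We also consider $(p,q)$-networks with *$N$ channels*. They act on $\mathbb R^{n\times N}$ with the Frobenius norm, and each node holds one row. The number $q$ still counts all global scalars. A network with finite error has $F(0)=0$ by continuity, so its error bound also holds at $x=0$.

**Lemma 1** (Buhai et al., 2025; Ding et al., 2026). *If $\rho>\sqrt\tau$, then $M$ has at most $\lambda_ck(G)/(\rho^2-\tau)$ eigenvalues in $[-1,-\rho]$.*

*Proof.* Let $\Pi$ be the spectral projector for these eigenvalues, of rank $s>0$. Put $\pi_u=\sqrt{\Pi_{uu}}$ and $Z_{uv}=\Pi_{uv}^2/(\pi_u\pi_v)$, with $0/0=0$. The matrix $Z$ is positive semidefinite by the Schur product theorem, and its trace is $s$. It is entrywise nonnegative and satisfies $Z\pi=\pi$, with $\pi$ positive on its support. Hence $Z\preceq I$. Since $M$ is entrywise nonnegative, Cauchy–Schwarz gives

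$$
(\rho s)^2\le\langle M,\Pi\rangle^2\le\langle M,Z\rangle\,\pi^\top M\pi\le s\,\langle M,Z\rangle .
$$

Also $M\preceq\tau I+\lambda_c\Pi_+$, where $\Pi_+$ projects onto the $k(G)$ eigenvalues that are at least $\tau$. Thus $\rho^2s\le\langle M,Z\rangle\le\tau s+\lambda_ck(G)$. ∎

**Lemma 2.** *Let $F$ be a $(p,q)$-network with any number of channels, and let $T$ be linear with $\|F(x)-Tx\|\le\epsilon\|x\|$ for all $x$. Let $S,S'$ be node sets at distance greater than $p$, and let $R$ be the block of $T$ from inputs on $S$ to outputs on $S'$. Then the singular value $\sigma_{q+1}(R)$ is at most $\epsilon$.*

*Proof.* Assume $\sigma_{q+1}(R)>0$, and extend the top $q+1$ right singular vectors of $R$ by zero outside $S$. By Borsuk–Ulam, their span contains a unit vector $x$ with $\Phi(x)=\Phi(-x)$. Nodes of $S'$ see only zeros within $p$ hops, so $F(x)=F(-x)$ on $S'$. Hence $2\sigma_{q+1}(R)\le\|Rx-R(-x)\|\le2\epsilon$. ∎

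For a polynomial $Q$ of degree $d$, write $Q(\cos\theta)=\sum_{|j|\le d}c_j\cos j\theta$ with $c_j=c_{-j}$, and let $T_\ell=(c_{u-v})_{u,v=1}^\ell$. This is an $\ell\times\ell$ section of $Q$ applied to the operator $x_v\mapsto(x_{v-1}+x_{v+1})/2$ on $\mathbb Z$.

**Lemma 3.** *For each $\eta>0$ there are $\ell,w$ and matrices $U,V\in\mathbb R^{\ell\times w}$ with $\|U\|_F=\|V\|_F=1$ such that:*

*(i) $\operatorname{tr}(V^\top T_\ell U)\ge E_p(Q)-\eta$.*

*(ii) Let $\Xi\in\mathbb R^{w\times N}$ be random, with a law invariant under left multiplication by orthogonal matrices. If row $v$ of $\phi(X)$ depends only on the rows $u$ of $X$ with $|u-v|\le p$, and $\phi(U\Xi)$ and $\Xi$ are square integrable, then $\mathbb E\langle V\Xi,\phi(U\Xi)\rangle=0$.*

*Proof.* Let $\mu=\sum_i\mu_i\delta_{\cos\theta_i}$ be the measure from (F1) for $Q$. Define the rows

$$
U_v=\ell^{-1/2}\big(\sqrt{|\mu_i|}\,(\cos v\theta_i,\ \sin v\theta_i)\big)_i,\qquad
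V_v=\ell^{-1/2}\big(\operatorname{sgn}(\mu_i)\sqrt{|\mu_i|}\,(\cos v\theta_i,\ \sin v\theta_i)\big)_i .
$$

Both matrices have Frobenius norm $1$, and $\langle V_v,U_u\rangle=\ell^{-1}\sum_i\mu_i\cos((u-v)\theta_i)$. For $\ell>d$,

$$
\operatorname{tr}(V^\top T_\ell U)=\sum_{|j|\le d}\Big(1-\frac{|j|}\ell\Big)c_j\sum_i\mu_i\cos j\theta_i .
$$

As $\ell\to\infty$ this tends to $\int Q\,d\mu=E_p(Q)$, which proves (i).

Since $\cos j\theta$ is a polynomial of degree $|j|$ in $\cos\theta$, we have $\langle V_v,U_u\rangle=0$ for $|u-v|\le p$. Reflect all columns of $\Xi$ in the hyperplane orthogonal to $V_v$. This preserves the law of $\Xi$ and row $v$ of $\phi(U\Xi)$, and it negates row $v$ of $V\Xi$. So each row contributes zero to the expectation in (ii). ∎

### A.2 Proof of Theorem 1

**Part (a).** Use (1) with $\mathcal W=[0,\lambda_c]\cup(\lambda_\alpha,2]$ and the best polynomial on $[\lambda_c,\lambda_\alpha]$. For $\rho=\lambda_\alpha-1$ we have $\rho^2-\tau=\alpha\lambda_c$. By Lemma 1, the upper window contains at most $k(G)/\alpha$ eigenvalues.

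This architecture is admissible, because $g$ and $P$ are bounded on $[0,2]$. By continuity, $E_p(g;[\lambda_c,\lambda_\alpha])\to E_p(g;\mathcal I_*)$ as $\alpha\to0$. Hence $\operatorname{OPT}_p(g)\le E_p(g;\mathcal I_*)$. The reverse inequality follows from (b) with $q,\Gamma\ge\max_{k\le k_0}\psi(k)$.

**A reduction for the lower bounds.** For $0<\rho\le\sqrt\tau$ and $t\in[-1,1]$, put

$$
h_\rho(t)=g\Big(1+\rho\Big(\frac{1-\rho}2+\frac{1+\rho}2\,t\Big)\Big),\qquad h=h_{\sqrt\tau}.
$$

The argument of $g$ ranges over $[1-\rho^2,1+\rho]$. So $E_p(h)=E_p(g;\mathcal I_*)$, and $h_\rho\to h$ uniformly as $\rho\uparrow\sqrt\tau$. The next lemma packs arbitrarily many channels into one graph without creating more low frequencies.

**Lemma 4.** *Let $J$ be a symmetric, nonnegative, irreducible $b\times b$ matrix with largest eigenvalue $1$. For all $N\ge1$ and $\eta>0$, there is a connected simple graph $G$ with $k(G)\le b$ and the following property. Every $(p,q)$-network $F$ on $G$ with finite error induces an $N$-channel $(p,q)$-network $\tilde F$ on the graph of $J$ with*

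$$
\|\tilde F(X)-h(J)X\|\le(\operatorname{err}_G(F)+\eta)\,\|X\|\quad\text{for all }X.
$$

*If $F$ is $\Gamma$-Lipschitz, so is $\tilde F$.*

*Proof.* Choose $\rho<\sqrt\tau$ with $\|h_\rho-h\|_\infty\le\eta/2$. Let

$$
H=\frac{1-\rho}2I+\frac{1+\rho}2J,\qquad B=\frac12\begin{pmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{pmatrix},\qquad M_0=H\otimes B^{\otimes N}.
$$

The spectrum of $H$ lies in $[-\rho,1]$, and $B$ has eigenvalues $1$ and $-\rho$. So the eigenvalues of $M_0$ are $\beta(-\rho)^j$, where $\beta$ is an eigenvalue of $H$ and $0\le j\le N$. Exactly $b$ of them, counted with multiplicity, have $j=0$. All others are at most $\rho^2<\tau$. Let $\chi_1,\dots,\chi_N$ be an orthonormal basis of the eigenspace $j=1$ of $B^{\otimes N}$.

The matrix $M_0$ is nonnegative and irreducible, with simple top eigenvalue $1$ and a positive eigenvector $\varphi$. It is the normalized adjacency matrix of $A_0=\operatorname{diag}(\varphi)M_0\operatorname{diag}(\varphi)$. Scale $\varphi$ so that all entries of $A_0$ are at most $1$.

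To obtain a simple graph, replace each node of $A_0$ by $\kappa$ copies. Join distinct copies of nodes $a,a'$ independently with probability $(A_0)_{aa'}$. As $\kappa\to\infty$, Hoeffding's inequality shows that with high probability every degree is $(1+o(1))\kappa$ times the corresponding degree in $A_0$. Moreover $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(\kappa^3)$, so $\|A-\mathbb EA\|_2=o(\kappa)$ with high probability. We can therefore choose graphs $G$ with

$$
\|M_G-EM_0E^\top\|_2\to0,\qquad E=I\otimes\kappa^{-1/2}\mathbf 1 .
$$

By Weyl's inequality, for large $\kappa$ the eigenvalue $1$ of $M_G$ is simple and at most $b$ eigenvalues reach $\tau$. So $G$ is connected and $k(G)\le b$.

Define the isometry $\iota X=E\sum_iX_{:,i}\otimes\chi_i$. Then $\|L_G\,\iota-\iota(I+\rho H)\|_2\to0$. If $X$ is a unit eigenvector of $I+\rho H$ with eigenvalue $\lambda$, the spectral measure of $\iota X$ for $L_G$ thus concentrates at $\lambda$. This point lies in $[1-\rho^2,1+\rho]$, inside the interior of $\mathcal I_*$, and $g$ is bounded and continuous there. Applying this to an eigenbasis gives $\|g(L_G)\iota-\iota h_\rho(J)\|_2\le\eta/2$ for large $\kappa$.

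Set $\tilde\Phi=\Phi\circ\iota$ and $\tilde f(X,z)=\iota^\top f(\iota X,z)$. The error and Lipschitz bounds follow because $\iota$ is an isometry. Each node of $G$ lies above one node $u$ of $J$, and its input depends only on row $u$ of $X$. Edges of $G$ lie above equal or adjacent nodes of $J$. Hence $\tilde f$ is $p$-local. ∎

**Part (b).** Fix $\eta>0$ and a polynomial $Q$ of degree $d$ with $\|Q-h\|_\infty\le\eta$. Take $\ell,U,V$ from Lemma 3. Let $J$ be the normalized adjacency matrix of the cycle with $b=\ell+p+d+3$ nodes, and put $k_0=b$. On the arc $\{1,\dots,\ell\}$, the matrix $Q(J)$ equals $T_\ell$. Two nodes of this arc are within $p$ hops exactly when $|u-v|\le p$.

Apply Lemma 4 with $N$ channels. Let $\Xi\in\mathbb R^{w\times N}$ be standard Gaussian, and let $X=U\Xi$ and $Y=V\Xi$, extended by zero outside the arc. Then $\mathbb E\|X\|^2=\mathbb E\|Y\|^2=N$ and

$$
\mathbb E\langle Y,Q(J)X\rangle=N\operatorname{tr}(V^\top T_\ell U)\ge N(E_p(h)-2\eta).
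$$

Each coordinate of $\tilde\Phi(U\Xi)$ is a $\Gamma$-Lipschitz function of $\Xi$. By the Gaussian Poincaré inequality, its variance is at most $\Gamma^2$. With $z_0=\mathbb E\,\tilde\Phi(X)$, it follows that

$$
\mathbb E\|\tilde F(X)-\tilde f(X,z_0)\|^2\le\Gamma^4q .
$$

Lemma 3(ii) gives $\mathbb E\langle Y,\tilde f(X,z_0)\rangle=0$, so $|\mathbb E\langle Y,\tilde F(X)\rangle|\le\Gamma^2\sqrt{qN}$. On the other hand, Cauchy–Schwarz gives $\mathbb E\langle Y,Q(J)X-\tilde F(X)\rangle\le N(\operatorname{err}_G(F)+2\eta)$. Together,

$$
\operatorname{err}_G(F)\ge E_p(h)-4\eta-\Gamma^2\sqrt{q/N}.
$$

Take $\eta=\varepsilon/5$ and $N$ large. The number $k_0$ does not depend on $q$ or $\Gamma$.

**Part (c).** Assume $E_p(h)>0$, and take $\mu$ from (F1) for $h$. Write $\check\mu$ for its reflection about $0$, and define the symmetric measure

$$
\nu=\tfrac12(|\mu|+|\check\mu|)+\eta(\delta_1+\delta_{-1}).
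$$

Let $J$ be multiplication by $t$ on $L^2(\nu)$, in the basis of orthonormal polynomials $P_0,\dots,P_{b-1}$ with positive leading coefficients. It is tridiagonal with positive off-diagonal entries. Its diagonal vanishes because $\nu$ is symmetric. Its spectrum is the support of $\nu$, so its largest eigenvalue is $1$. Thus Lemma 4 applies, and the graph of $J$ is the path $0,\dots,b-1$. Put $k_0=b$.

Consider $x=1$ and $y=d\mu/d\nu$ in $L^2(\nu)$. The vector $x$ is supported on $S=\{0\}$. Since $\langle y,P_i\rangle=\int P_i\,d\mu=0$ for $i\le p$, the vector $y$ is supported on $S'=\{i>p\}$. As $|y|\le2$,

$$
\langle y,h(J)x\rangle=E_p(h),\qquad\|x\|^2\le1+2\eta,\qquad\|y\|^2=\int|y|\,d|\mu|\le2 .
$$

So the column $h(J)_{S',S}$ has norm at least $E_p(h)/\sqrt{2(1+2\eta)}$. With $N=q+1$ channels, the corresponding block has $q+1$ singular values equal to this norm. Lemmas 2 and 4 give

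$$
\operatorname{err}_G(F)\ge\frac{E_p(h)}{\sqrt{2(1+2\eta)}}-\eta ,
$$

and we take $\eta$ small.

If $h$ is even or odd, first replace $\mu$ by $(\mu+\check\mu)/2$ or $(\mu-\check\mu)/2$, respectively. This preserves $\int h\,d\mu$ and the vanishing moments, and it does not increase the total variation. Now $|\mu|$ is symmetric, so $|y|\le1$ and $\|y\|^2\le1$. This removes the factor $\sqrt2$. ∎

### A.3 Proof of Corollary 1

Part (a) follows from the proof of Theorem 1(a) and (F2). For (b), every $C^r$ function on $\mathcal I_*$ extends to $[\lambda_c,2]$ by its order-$r$ Taylor polynomial at $\lambda_*$, with the same bound on the $r$-th derivative. By Theorem 1, the supremum is therefore that of $E_p(g;\mathcal I_*)$ over all $g\in C^r(\mathcal I_*)$ with $|g^{(r)}|\le K$. Rescale $\mathcal I_*$ to $[-1,1]$ and apply (F3). ∎

### A.4 Proof of Theorem 2

**Part (a).** Use (1) with $\mathcal W=[0,\lambda_c]\cup(2-\lambda_c+\delta,2]$. Let $s$ count the eigenvalues in the upper window. For odd $j$,

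$$
0\le\operatorname{tr}M^j\le k(G)+n\tau^j-s(\tau+\delta)^j .
$$

If $k(G)=o(n)$, then $\limsup s/n\le(\tau/(\tau+\delta))^j$ for every odd $j$. Hence $s=o(n)$.

**Part (b): the graph.** Choose $\beta>1$ with $\sqrt\beta/(1+\beta)=\tau/2$. On the path $1,\dots,n$, give the edge $\{j,j+1\}$ weight $\beta^j$. Add loops with $A_{11}=1$ and $A_{nn}=\beta^n$. Then $M$ has off-diagonal entries $\tau/2$, and its diagonal vanishes except at the two ends.

Let $\varphi$ be a nonconstant eigenvector of $D^{-1}A$ with eigenvalue $t$. Its differences $\Delta_j=\varphi_{j+1}-\varphi_j$, with $\Delta_0=\Delta_n=0$, satisfy

$$
t\Delta_j=\frac{\beta\Delta_{j+1}+\Delta_{j-1}}{1+\beta}\qquad(1\le j<n).
$$

The matrix of this recursion is similar to the path matrix with off-diagonal entries $\tau/2$, so $|t|<\tau$. Thus $k(G)=1$, and all nonzero eigenvalues of $L$ lie in $(\lambda_c,2-\lambda_c)$.

Fix $\eta=\varepsilon/5$. Choose a polynomial $Q$ of degree $d$ with $|Q(t)-g(1-\tau t)|\le\eta$ on $[-1,1]\cup\{1/\tau\}$. Then $T=Q(M/\tau)$ satisfies $\|T-g(L)\|_2\le\eta$. Take $\ell,w,U,V$ from Lemma 3, and put

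$$
e=\operatorname{tr}(V^\top T_\ell U)-2\eta\ \ge\ E_p(g;[\lambda_c,2-\lambda_c])-4\eta .
$$

We may assume $e>0$ and $q\ge1$. For large $n$, choose $N\ge c'n$ segments of $\ell$ consecutive nodes, at distance greater than $p+d$ from each other and from the ends. Here $c'>0$ does not depend on $n$. On these segments, $T$ is block diagonal with blocks $T_\ell$. All our inputs vanish outside the segments.

**Hard inputs for a fixed global message.** Let $f^{(i)}(U\xi,z)$ be the output of $f$ on segment $i$ when that segment carries $U\xi$. It does not depend on the other segments. Define

$$
\Psi_i(\xi,z)=\big\langle V\xi,\ T_\ell U\xi-f^{(i)}(U\xi,z)\big\rangle-\frac e2\big(\|U\xi\|^2+\|V\xi\|^2\big).
$$

Let $\xi$ be uniform on the sphere of radius $\sqrt w$, so that its covariance is $I$. By Lemma 3(ii), $\mathbb E\,\Psi_i(\xi,z)=2\eta$. Thus, for each $i$ and $z$, some $\xi$ on this sphere has $\Psi_i(\xi,\cdot)>\eta$ in a neighborhood of $z$.

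**A consistent global message.** Let $Z\subset\mathbb R^q$ be a closed cube that contains $\Phi(x)$ whenever every segment of $x$ carries some $U\xi$ with $\|\xi\|\le\sqrt w$. By the Lebesgue number lemma, there is a $\zeta>0$ with the following property. For each $i$ and each cube $C$ of side $\zeta$ that meets $Z$, some $\xi_{i,C}$ on the sphere has $\Psi_i(\xi_{i,C},\cdot)>\eta$ on $C\cap Z$.

For segment $i$, divide $\mathbb R^q$ into cubes using the grid $\Lambda_i=\zeta(i/N+\mathbb Z)$ in each coordinate. For $z\in Z$ in the cube $C$, define

$$
\phi_i(z)=\min\Big\{1,\ \frac{2N}\zeta\min_{j\le q}\operatorname{dist}(z_j,\Lambda_i)\Big\},\qquad\xi_i(z)=\phi_i(z)\,\xi_{i,C}.
$$

The map $\xi_i$ is continuous, because $\phi_i$ vanishes on the cube boundaries. Each coordinate of $z$ is at distance less than $\zeta/(2N)$ from at most one grid. So $\phi_i(z)=1$ for all but at most $q$ segments, and we call the segments with $\phi_i(z)=1$ *full*.

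Let $x(z)$ carry $U\xi_i(z)$ on segment $i$. By Brouwer's theorem, some $z\in Z$ satisfies $\Phi(x(z))=z$. Put $x=x(z)$, so that $F(x)=f(x,z)$. Let $y$ equal $V\xi_i(z)$ on the full segments and zero elsewhere. The other segments contribute at most $qw$ to $\|x\|^2$. Hence, for $q<N$,

$$
\langle y,Tx-F(x)\rangle>(N-q)\eta+\frac e2\big(\|x\|^2-qw+\|y\|^2\big).
$$

If $q\le cn$ for a small enough constant $c$, the right side is at least $e\|x\|\|y\|$. Then $\|Tx-F(x)\|>e\|x\|$, and so $\operatorname{err}_G(F)\ge e-\eta$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Doubling all edges of $G$ gives a closed walk of length $2m$. It uses each edge twice and visits each node $v$ exactly $\deg v$ times. Pulling a function $\varphi$ back along this walk is an injective linear map into the functions on the $2m$-cycle. It preserves the Rayleigh quotient

$$
\frac{\sum_{\{u,v\}\in E}(\varphi_u-\varphi_v)^2}{\sum_v\deg(v)\,\varphi_v^2},
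$$

since numerator and denominator both double. For $k<n$, the Courant–Fischer theorem therefore gives

$$
\lambda_{k+1}(G)\ge1-\cos\Big(\frac\pi m\Big\lfloor\frac{k+1}2\Big\rfloor\Big)\ge\frac{k^2}{2m^2}=:\lambda_0 .
$$

Thus the window $[0,\lambda_0)$ contains at most $k$ eigenvalues, which also holds trivially for $k\ge n$.

For $g\in\mathcal M_r$ and $\lambda\ge\lambda_0$,

$$
\big((\lambda-\lambda_0)(2-\lambda)\big)^{r/2}|g^{(r)}(\lambda)|\le(2/\lambda_0)^{r/2}=(2m/k)^r .
$$

By (1) and (F2), the error is $O((m/(kp))^r)$ for $p>r$. If $p\le r$ or $kp\le m$, take $P=0$. Its error is at most $1\le r^r\min\{1,m/(kp)\}^r$.

**Part (b): a filter with long range.** Let $K=64k$ and $\theta_0=2\pi K/m\le\pi/8$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1,4]$ and equals $1$ on $[2,3]$. For $1\le s\le28p$, consider the complex response

$$
H_s(\theta)=\chi(|\theta|/\theta_0)\,e^{is|\theta|}
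$$

at the cycle's frequencies $\theta\in\frac{2\pi}m\mathbb Z\cap(-\pi,\pi]$, where $\lambda=1-\cos\theta$. Its convolution kernel on $\mathbb Z_m$ is

$$
t_s(j)=a(s+j)+a(s-j),\qquad a(j)=\frac1m\sum_{0<\theta<\pi}\chi(\theta/\theta_0)e^{ij\theta}.
$$

Parseval's identity gives $\|t_s\|^2=2\|a\|^2$ and $\|a\|^2\ge K/m$.

Since $28p\le m$, each $j$ satisfies $\sum_s|t_s(j)|^2\le4\|a\|^2$. At most $7p$ residues $j$ lie within distance $3p$ of $0$. Averaging over $s$, some $t_s$ has squared mass at most $\|a\|^2$ on these residues, and hence at least $K/m$ on the others.

As $H_s$ is even, its real and imaginary parts have kernels $\operatorname{Re}t_s$ and $\operatorname{Im}t_s$. One of the two parts, call it $g_0$, therefore has a kernel of squared mass at least $K/(2m)$ beyond distance $3p$. The matrix $T=g_0(L)$ has norm at most $1$ and rank at most $6K$.

**A distant block with many large singular values.** Divide the cycle into arcs with between $p$ and $2p$ nodes. Put each arc into $S$ independently with probability $1/2$. Let $S'$ consist of the nodes at distance greater than $p$ from $S$.

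The ball of radius $p$ around a node $u$ meets at most three arcs. If $v$ is at distance greater than $3p$ from $u$, none of these arcs contains $v$. So $\Pr[v\in S,\ u\in S']\ge1/16$. For some choice of $S$, the block $R=T_{S',S}$ thus satisfies

$$
\|R\|_F^2\ge\frac m{16}\cdot\frac K{2m}=2k .
$$

Since $\|R\|_F^2\le k+6K\sigma_{k+1}(R)^2$, we get $\sigma_{k+1}(R)\ge1/20$.

**Normalization.** We have $\lambda\frac d{d\lambda}=\tan(\theta/2)\frac d{d\theta}$. On the support of $g_0$, $\tan(\theta/2)=O(\theta_0)$, and the $j$-th $\theta$-derivative of $g_0$ is $O((\theta_0^{-1}+s)^j)$ for $j\le r$. Since $\lambda^r\frac{d^r}{d\lambda^r}$ is a polynomial of degree $r$ in $\lambda\frac d{d\lambda}$, it follows that

$$
|\lambda^rg_0^{(r)}(\lambda)|\le C_r'(1+s\theta_0)^r
$$

for some $C_r'\ge1$. Moreover $s\theta_0=O(kp/m)$. So $g=g_0/(C_r'(1+s\theta_0)^r)$ belongs to $\mathcal M_r$. By Lemma 2, every $(p,k)$-network has error at least

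$$
\frac1{20\,C_r'(1+s\theta_0)^r}\ge c_r\min\{1,m/(kp)\}^r .\qquad∎
$$

## B Limitations

We do not know whether the factor $\sqrt2$ in Theorem 1(c) is needed for general filters. The hard graphs of Theorem 1 are dense and exponentially large in $q$. Theorem 2(b) uses rapidly growing edge weights, whereas Theorem 3(b) needs only a cycle. Like Geisler et al., we assume exact eigenvectors and a spectral part that can represent any function on its window. Lemma 1 uses the nonnegativity of $M$, so our proof of Theorem 1(a) does not cover the Magnetic Laplacian of a directed graph. The results concern approximation and make no claim about training or generalization.
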